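# A sharp degree threshold for deterministic population dynamics in balanced binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when degree bounds force the population activity of a balanced binary network to be deterministic. We consider inhibitory networks of $N$ units with sigmoidal gain, couplings of order $K^{-1/2}$, in-degree $1\ll K\ll N$ and out-degrees at most $\Delta$. Self-connections are allowed, and the units start independently at the balanced rate. The variance of the population activity vanishes at every fixed time for all such networks if and only if $\sqrt K\log(e\Delta/K)=o(\log N)$. Thus, unless $K=o(\log^2N)$, macroscopic fluctuations can survive even when all in- and out-degrees are equal. If $\sqrt K\log(e\Delta/K)\gg\log N$ and the balanced rate is not $1/2$, every stochastic process compatible with the units' update rate occurs as a limit, with its deviation from balance reduced by a fixed factor. If also $\Delta/K\to\infty$, no reduction is needed, and these processes are exactly the possible limits.

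---

Mean-field theory (MFT) replaces the activity of a large recurrent network by a deterministic trajectory. For balanced networks of binary units, it was developed for random connectivity, first with $K\ll\log N$ inputs per unit [1] and later for dense networks [2]. Farkhooi and Stannat [3] proposed an extension to arbitrary architectures of fixed in-degree. They state that a law of large numbers for the out-degrees leads to one universal MFT, and they recover the balanced theory by sending first $N$ and then $K$ to infinity. Their example of a stochastic limit has a hub with of order $N$ targets, whose effect they attribute to finite $K$.

Other work bears on such guarantees from both sides. At bounded degree, local convergence of the graph yields a deterministic limit [4]. For pair interactions with rate matrix $R$, Keliger and Ráth [5] bound the variance of the population average by $N^{-1}e^{2\|R\|_2t}$. They also characterize the symmetric rate matrices that give concentration for all compatible dynamics and independent initial states. In balanced networks, feedforward structure among finitely many populations amplifies correlations by powers of $K$ [6], and low-rank structure can produce macroscopic fluctuations in rate models [7]. These results leave open which degrees guarantee a deterministic limit for a given balanced dynamics. In this letter we answer that question by constructing networks that match an elementary upper bound. We then describe the limits that appear beyond the threshold.

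The *model network* is that of [3] with $\gamma=1/2$. A $(K,\Delta)$-network is an $N\times N$ binary matrix $\mathbf J$ with row sums $K$ and column sums at most $\Delta$. Its diagonal need not vanish. If $\Delta=K$, all column sums equal $K$, and we call the network regular. The state $n_i\in\{0,1\}$ switches on at rate $f(u_i)$ and off at rate $1-f(u_i)$, where

$$u_i=\bar JK^{-1/2}\sum_jJ_{ij}n_j+K^{1/2}\mu_0 .\tag{1}$$

We fix $\bar J<0<\mu_0<|\bar J|$ and a $C^1$ gain function with bounded, strictly positive derivative, $f(-\infty)=0$ and $f(\infty)=1$. This includes the error-function gain of [3]. Put $L=|\bar J|\sup f'$. The balanced rate is $\theta=\mu_0/|\bar J|$, and the initial states are independent with mean $\theta$. The population activity is $\bar n=N^{-1}\sum_in_i$.

The degrees depend on $N$, with $K\to\infty$, $K=o(N)$ and $K\le\Delta\le N$. In the mean-field equation $\dot m=-m+F(m)$ of [3], $F(m)$ then tends to $1$ for $m<\theta$ and to $0$ for $m>\theta$. The MFT therefore predicts $\bar n(t)\to\theta$.

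The *finite size* fluctuations of the worst-case network are governed by one time scale,

$$\Lambda=\frac{\log N}{\sqrt K\,\log(e\Delta/K)} .\tag{2}$$

**Theorem 1.** (a) *Every $(K,\Delta)$-network satisfies*

$$\operatorname{Var}\bar n(t)\le(1+t)\exp\!\big[-\sqrt K(\Lambda-4Lt)\big].\tag{3}$$

(b) *There are $c,C>0$, depending only on $f,\bar J,\mu_0$, with the following property. If $\Lambda\le\lambda$ along a sequence of sizes, for a constant $\lambda\ge2$, then there are a fixed time $T\le C\lambda\log\lambda$ and $(K,\Delta)$-networks of these sizes with $\liminf\operatorname{Var}\bar n(T)\ge c$.*

*Consequently, $\operatorname{Var}\bar n(t)\to0$ for every $t$ and every sequence of $(K,\Delta)$-networks if and only if $\Lambda\to\infty$.*

Part (a) follows from a standard coupling argument, and for $\Delta=K$ it is the analogue of the bound in [5]. The main content is part (b), which holds even for arbitrarily small fixed $|\bar J|$. All proofs are in the Supplemental Material.

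To describe the *possible limits*, call an absolutely continuous random path $X$ admissible if

$$X(0)=\theta,\qquad 0\le\dot X+X\le1 .\tag{4}$$

These inequalities express only that the units update at rate one. We write $\Rightarrow$ for convergence in law of paths.

**Theorem 2.** *Every limit in law of $\bar n$ is admissible. Conversely, suppose that $\theta\ne1/2$ and $\Lambda\to0$, and let $X$ be any admissible process.*

(a) *There are $(K,\Delta)$-networks with $\bar n\Rightarrow\theta+\rho_0(X-\theta)$, where $\rho_0>0$ depends only on $\theta$.*

(b) *If also $\Delta/K\to\infty$, there are $(K,\Delta)$-networks with $\bar n\Rightarrow X$.*

The process $X$ need not be Markovian or Gaussian. It is encoded entirely in the deterministic wiring, since all units, synapses and external inputs are identical. The assumption $\theta\neq1/2$ cannot be dropped: if $\theta=1/2$ and $f(-u)=1-f(u)$, then $\bar n$ and $1-\bar n$ have the same law.

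The *construction* uses the fast tracking that strong inhibition provides [1,8]. A block of units that inhibits itself follows the inverted signal of another block, with error $O(K^{-1/2})$. A signal can therefore pass through of order $\sqrt K$ blocks. A tree of blocks reaches a positive fraction of the network in about $\log N/\log(e\Delta/K)$ steps, and $\Lambda$ is the ratio of these two lengths. When $\Lambda$ is bounded but not small, we periodically restore the signal by thresholding, an idea due to von Neumann [9].

The main obstacle is regularity. A regular network returns as many edges to the tree as leave it, so the broadcast signal feeds back on its source. We route this feedback through self-inhibiting buffers, which cancel it whatever its time course.

Two *scenarios* show what this means for the theory of [3]. The expressions that must vanish in its two connectivity conditions, eqns. 10 and 11 there, are at most $K\Delta/N$ and $K^2\Delta/N$. Indeed, each sum of squared deviations from the mean is bounded by the largest count times the sum of the counts.

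In the first scenario, the network is regular and $K=\lceil\varepsilon\log^2N\rceil$ for some fixed $\varepsilon>0$. Both conditions hold, and the first expression is exactly zero. Nevertheless, Theorem 1(b) gives macroscopic fluctuations. For regular networks, the guarantee of a deterministic activity thus extends to joint limits precisely when $K=o(\log^2N)$.

In the second scenario, we keep the order of limits of [3] and take $\theta\neq1/2$. Fix a deterministic admissible path $X$, and apply Theorem 2(b) with $K=\lfloor\sqrt N\rfloor$ and $\Delta=N$. For each large $K$ this gives a network of $K^2$ units. Disjoint unions of its copies satisfy both conditions as their size grows, and their activity converges to the mean activity of one copy. This mean tends to $X$ as $K\to\infty$. The two conditions therefore allow every admissible path as an iterated limit, whereas the MFT predicts the constant $\theta$.

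In this *letter*, we found the exact degree criterion for deterministic population activity and determined the worst-case time of breakdown, for large $\Lambda$, up to a factor $\log\Lambda$. Our examples contain blocks of units with identical inputs, and we make no claim about typical random networks. For bounded $\Delta/K$, we have not determined the full set of limits. Beyond the threshold, any MFT that covers all architectures needs more information about the wiring than its degrees.

## Supplemental Material

Write $z_i=K^{-1/2}\sum_jJ_{ij}(n_j-\theta)$, so that $u_i=\bar Jz_i$, and put $\psi(z)=f(\bar Jz)-\theta$. The function $\psi$ is $L$-Lipschitz and decreases strictly from $1-\theta$ to $-\theta$. We call $Dx=\dot x+x$ the drive of a path $x$. The norm $\|x\|$ is the supremum of $|x|$ on $[0,T]$, where $T\ge1$ is fixed as $N\to\infty$. Constants $C$ depend only on $f,\bar J,\mu_0$.

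### S1. Proof of Theorem 1(a)

Equivalently, each unit is resampled at rate one and takes the value $1$ with probability $f(u_i)$. Couple two copies that initially differ only at $j$, using the same update times and uniform variables. The disagreement probabilities satisfy $\dot d\le-d+LK^{-1/2}\mathbf Jd$. Hence flipping $n_j$ changes $h_t(\mathbf n)=\mathrm E_{\mathbf n}\bar n(t)$ by at most $a_j(t)$, where

$$a(t)=e^{-t}\sum_{k\ge0}\frac{(L\sqrt Kt)^k}{k!}\pi_k,\qquad \pi_k=N^{-1}\mathbf 1^{\mathsf T}(\mathbf J/K)^k .$$

Each $\pi_k$ is a probability vector with entries at most $(\Delta/K)^k/N$. With $R=e\Delta/K$ we have $\log R\ge1$, so

$$|\pi_k|_2^2\le\min(1,R^k/N)\le(R^k/N)^{1/\log R}=e^{k-\Lambda\sqrt K}.$$

Summing gives $|a(t)|_2^2\le\exp[-\sqrt K(\Lambda-2\sqrt eLt)]$.

The martingale $h_{t-v}(\mathbf n(v))$, $0\le v\le t$, ends at $\bar n(t)$. Its initial variance is at most $|a(t)|_2^2$, since the initial states are independent. Its expected quadratic variation is at most $\int_0^t|a(v)|_2^2\,dv$, since each unit flips at rate at most one. As $2\sqrt e<4$, eqn. 3 follows. ∎

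### S2. Noise and tracking

We apply the semimartingale decomposition used in [3] to each unit. Write

$$n_i-\theta=y_i+\eta_i,\qquad Dy_i=\psi(z_i),\quad y_i(0)=0 .$$

Then $|y_i|\le1$, and units with the same inputs have the same $y_i$. The processes $e^t\eta_i(t)$ are martingales with jumps $\pm e^t$ at rate at most one, and no two jump together. For a set $S$ of units, put $\xi_S=K^{-1/2}\sum_{i\in S}\eta_i$.

**Lemma 1.** *Uniformly over networks and sets with $|S|\le K$:*

1. $\mathrm E\,\xi_S(t)^2\le|S|/K$.
2. *The oscillation of $\xi_S$ on a given subinterval of $[0,T]$ of length $o(1)$ tends to zero in probability.*
3. $\mathrm E\exp(\|\xi_S\|/3)\le CT$.

*Moreover, $\mathrm E\|N^{-1}\sum_i\eta_i\|^2\le4e^{2T}/N$.*

*Proof.* The martingale $e^t\sum_{i\in S}\eta_i$ has initial variance at most $|S|/4$, and its predictable quadratic variation grows at rate at most $|S|e^{2t}$. Together with Doob's inequality, this gives all claims except 3.

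For claim 3, fix an integer $k\ge1$ and let $Y(t)=e^{t-k}\xi_S(t)$ on $[0,k]$. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives

$$\mathrm Ee^{\pm Y(0)}\le e,\qquad \tfrac{d}{dt}\mathrm Ee^{\pm Y}\le e^{2(t-k)}\mathrm Ee^{\pm Y}.$$

Thus $\mathrm Ee^{\pm Y(k)}\le e^{3/2}$. On $[k-1,k]$ we have $|\xi_S|\le e|Y|$. Doob's inequality and a sum over $k\le\lceil T\rceil$ yield $\mathrm P(\|\xi_S\|>r)\le18Te^{-r/e}$. Integrating this tail proves claim 3. ∎

**Lemma 2.** *Let $x,y$ be absolutely continuous with $x(0)=y(0)=0$. Let $H,B'>0$, and suppose that*

$$Dy=\psi\big(H(y-x)+\zeta\big),\qquad \psi(B')\le Dx\le\psi(-B').$$

*Then $H\|y-x\|\le B'+\|\zeta\|$.*

*Proof.* Whenever $H(y-x)>B'+\|\zeta\|$, we have $Dy<\psi(B')\le Dx$ and $y>x$, so $y-x$ decreases. This region is therefore never entered. The other side is symmetric. ∎

Lemma 2 holds path by path, so $x$ and $\zeta$ may depend on the whole network.

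### S3. Embedding circuits in networks

Set

$$\kappa=\tfrac12\min(\theta,1-\theta),\quad q=\lceil2+2/\kappa\rceil\ge10,\quad s=\lfloor K/q\rfloor,\quad G=s/\sqrt K,\quad\beta=\lfloor\Delta/K\rfloor .$$

Fix $B>0$ with $\psi(B)\le-\kappa$ and $\psi(-B)\ge\kappa$.

A *circuit* is a finite set of nodes with weights $w_{ab}\in[0,1]$. Node $a$ *reads* $b$ if $w_{ab}>0$. Each node reads at most three nodes and is read by at most $8\beta$, itself included in both counts. A *coin* is a pair of nodes that read each other with weight one and read nothing else. A circuit may also contain one *clock*. This is a specially wired node, attached to a node $a_*$ that no other node reads.

**Lemma 3.** *Suppose the number $n_V$ of nodes satisfies*

$$N-n_V\Big(s+\frac K{2\beta}\Big)\gg K+\frac NK .\tag{5}$$

*Then, for large $N$, there is a $(K,\Delta)$-network in which each node $a$ is a block of $s$ units with common inputs, and hence a common path $y_a$. Every node other than the clock obeys*

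$$Dy_a=\psi\Big(G\sum_bw_{ab}y_b+\zeta_a\Big),\qquad\mathrm E\exp(\|\zeta_a\|/6)\le CT .\tag{6}$$

*Furthermore,*

$$\mathrm E\Big\|\bar n-\theta-\frac sN\sum_ay_a\Big\|\to0 .\tag{7}$$

*Proof.* **Buffers.** A buffer $I$ consists of $K-2s$ *controllers* and two *passive blocks* of $s$ units each. Every controller has input set $I$. The units of each passive block share an input set, chosen below.

Set aside the nodes and, if there is a clock, $K-s$ extra controllers. From the remaining units, form as many buffers as possible while leaving $n_F\ge K+qN/K$ *free* units. Then $n_F=o(N)$. By eqn. 5, the number $n_B$ of buffers satisfies $n_B-n_V/(2\beta)\to\infty$. Assign each node to a buffer, with at most $2\beta$ nodes per buffer and both nodes of a coin in the same one.

**Inputs of nodes.** Node $a$ receives $\lfloor w_{ab}s\rfloor$ units from each node $b$. Its input set $S_a$ is completed to size $K$ by a *padding* $\Pi$ from its buffer. The padding is drawn from the buffer's three parts in proportion to their sizes, each count being rounded up or down. The two nodes of a coin use the same padding.

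If there is a clock, let $I_*$ be the union of $a_*$ and the extra controllers. These controllers have input set $I_*$. The clock receives $I_*$ with $\lfloor\sqrt K\rfloor$ units of $a_*$ replaced by a padding of that size.

Let $d_j$ be the out-degree assigned so far. It is at most $K$ in $I_*$, at most $8\beta s$ in the other nodes, and at most $K-2s+2\beta s$ in buffers. Thus $d_j\le\Delta$. Also, $d_j\equiv0$ or $K\pmod s$.

**Completion.** We use cyclic filling, as in the simplest case of the Gale–Ryser theorem. The deficits $(K-d_j)_+$ sum to at least $KN-\sum_jd_j=K(2sn_B+n_F)$. Put $c_j=\lfloor(K-d_j)_+/s\rfloor$. For large $K$ we have $c_j\le q$ and $K\bmod s<q$. Hence

$$s\sum_jc_j\ge K(2sn_B+n_F)-qN\ge2sKn_B .$$

List each unit $j$ consecutively $c_j$ times, and deal the first $2Kn_B$ entries cyclically to the $2n_B$ passive blocks. Since $c_j\le2n_B$, each block receives $K$ distinct inputs.

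The remaining deficits are each at most $K\le n_F$ and sum to at least $Kn_F$. Deal them in the same way to the individual free units. All in-degrees now equal $K$, and unit $j$ has out-degree at most $\max(K,d_j)\le\Delta$.

**Estimates.** In a buffer with passive paths $y_1,y_2$, put $x=-s(y_1+y_2)/(K-2s)$. Whatever the inputs of the passive blocks, $|Dx|\le2/(q-2)\le\kappa$. Lemma 2, applied to the controllers with $H=(K-2s)/\sqrt K$ and $\zeta=\xi_I$, gives

$$K^{-1/2}\Big\|\sum_{i\in I}y_i\Big\|\le B+\|\xi_I\| .\tag{8}$$

The same argument applies to $I_*$. By proportionality, a padding satisfies

$$K^{-1/2}\Big\|\sum_{i\in\Pi}y_i\Big\|\le\frac{|\Pi|}K\big(B+\|\xi_I\|\big)+\frac3{\sqrt K}.\tag{9}$$

Consequently $\|\zeta_a\|\le B+1+\|\xi_I\|+\|\xi_{S_a}\|$ for large $K$. Lemma 1 and the Cauchy–Schwarz inequality give eqn. 6.

By eqn. 8, the buffers contribute $O(K^{-1/2})$ in mean to $N^{-1}\sum_iy_i$. The free units and extra controllers number $o(N)$. The last claim of Lemma 1 now gives eqn. 7. ∎

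A node with self-weight $w=w_{aa}>0$ is a *relay*. For any path $x$ with $x(0)=0$ and $\psi(B')\le Dx\le\psi(-B')$, Lemma 2 with $H=wG$ gives

$$\|y_a-x\|\le\frac1w\Big\|wx+\sum_{b\ne a}w_{ab}y_b\Big\|+\frac{B'+\|\zeta_a\|}{wG}.\tag{10}$$

If $|Dx|\le\kappa$, we may take $B'=B$. Along a chain of relays with unit weights, such a signal alternates in sign, and the errors add without being amplified.

### S4. Coins

For a coin $(a,b)$, let $\sigma=1$ if $a$ initially has at least as many active units as $b$, and let $\sigma=-1$ otherwise. The signs of different coins are independent and asymptotically fair.

**Lemma 4.** *For every $t>0$, in probability,*

$$Dy_a(t)-(\mathbf 1_{\sigma=1}-\theta)\to0,\qquad Dy_b(t)-(\mathbf 1_{\sigma=-1}-\theta)\to0 .$$

Drives are bounded, so here and below their pointwise convergence implies locally uniform convergence of the paths, in probability.

*Proof.* Put $U=Gy_a$, $V=Gy_b$ and $\tau=K^{-1/4}$. Then $z_a=V+\zeta_a$ and $z_b=U+\zeta_b$. Because the padding is shared, $\zeta_b-\zeta_a=\xi_a-\xi_b$, where $\xi_a,\xi_b$ are the noises of the two blocks. By the central limit theorem, Lemma 1 and eqn. 6, we can choose constants $A,\delta>0$ so that, for large $N$ and with probability arbitrarily close to one,

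$$\|\zeta_a\|,\|\zeta_b\|\le A,\qquad\sigma(\zeta_b-\zeta_a)\ge\delta\ \text{ on }[0,2\tau].$$

Work on this event, and assume $\sigma=1$ by symmetry. With $A'=A+B$,

$$U\ge A'\ \Longrightarrow\ DV\le-\kappa G,\qquad V\le-A'\ \Longrightarrow\ DU\ge\kappa G .\tag{11}$$

On $[0,2\tau]$, the difference $U-V$ increases whenever it lies in $(-\delta,0]$, so $U\ge V$. By eqn. 11, also $V\le A'$ and $U\ge-A'$ there. Thus

$$z_a\le A'+A,\qquad z_b\ge-A'-A,\qquad z_b-z_a\ge\delta .$$

The interval $[z_a,z_b]$ therefore contains a subinterval of length $\delta$ within a fixed compact set. Strict monotonicity of $\psi$ gives $D(U-V)\ge c_1G$ for a constant $c_1\in(0,1]$.

It follows that one of $U(\tau)$ and $-V(\tau)$ is at least $c_1G\tau/4$, which tends to infinity. Since $|\dot U|,|\dot V|\le2G$, that variable stays above $A'$ until $\tau'=(1+c_1/16)\tau$. The other is at least $-A'$ at time $\tau$, and by eqn. 11 it also exceeds $A'$ at time $\tau'$.

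By eqn. 11 again, the region $U,-V\ge A'$ is not left before $T$, and $U,-V\ge\kappa G(1-e^{\tau'-t})$ for $t\ge\tau'$. Hence $z_a(t)\to-\infty$ and $z_b(t)\to\infty$ for $0<t\le T$. ∎

### S5. Proof of Theorem 1(b)

**The tree.** Put $\rho_0=1/(1+2q)$ and $\varepsilon_N=\sqrt{K/N}+K^{-1/2}$. Let $\rho$ be either $\rho_0$ or $\beta/(\beta+2q)$.

Take $n_D=\lfloor(1-\varepsilon_N)\rho N/s\rfloor$ nodes called *displays*, and $\lceil n_D/\beta\rceil$ *cells* of two nodes each. Arrange the cells in a tree with branching number $6\beta$, filled level by level. Attach between $1$ and $\beta$ displays to each cell.

The second node of a cell is its *output*. In an *ordinary* cell, the first node reads itself and the parent's output, and the second reads itself and the first, all with weight one. A display reads its cell's output with weight one, and itself with a weight specified below. An output is thus read by at most $1+7\beta\le8\beta$ nodes.

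For large $N$,

$$\Big(1+\frac2\beta\Big)\Big(1+\frac K{2\beta s}\Big)\le1+\frac{2q}\beta\le\frac1\rho .$$

Since $\varepsilon_NN\gg K+N/K$, eqn. 5 holds, even after adding a fixed number of nodes. Since $6\beta\ge e\Delta/K$, the depth of the tree satisfies

$$\ell\le1+\Lambda\sqrt K .\tag{12}$$

**Restoration.** For Theorem 1(b), take $\rho=\rho_0$ and give the displays self-weight one. For an integer $M$ chosen below, put

$$\ell_0=\lceil\sqrt K/M\rceil,\qquad t_*=\log(4/\kappa),\qquad T=(M\lambda+1)t_*,\qquad\delta=\kappa^2/8 .$$

A cell is *restoring* if it is the root or has depth $j\ell_0\le\ell-\ell_0$ for an integer $j\ge1$. All other cells are ordinary. Since $\ell_0\to\infty$ and the levels grow geometrically, restoring cells contain $o(N)$ units.

The first node of a restoring cell is its *head*. The root's head is the node $a$ of a coin with sign $\sigma$. Every other head reads only its parent's output, with weight one. The output of a restoring cell reads itself with weight one and the head with weight $\kappa$.

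Fix a display. The heads divide its path from the root into at most $M\lambda+1$ segments, each with at most $4\ell_0$ relays. For a head $h$ we always have $|D(\kappa y_h)|\le\kappa$. By eqn. 10, each relay of its segment therefore follows $\pm\kappa y_h$ within

$$\mathcal R=G^{-1}\sum_a(B+\|\zeta_a\|),$$

where the sum runs over the segment's relays. Outputs carry the minus sign and the other relays the plus sign.

For large $N$ we have $4\ell_0/G\le5q/M$. By convexity, the exponential bound in eqn. 6 also holds for averages of the $\|\zeta_a\|$. Hence

$$\mathrm P(\mathcal R>\delta)\le CT\,e^{-\delta M/(30q)} .$$

Call the path *good* if the following three conditions hold:

- $\mathcal R\le\delta$ on all its segments.
- $\|\zeta_h\|\le K^{1/4}$ for all its heads.
- The root's head satisfies $\sigma y_h\ge\kappa$ on $[t_*,T]$.

The last two hold with probability $1-o(1)$, by eqn. 6 and Lemma 4. The path therefore fails to be good with probability at most $CT^2e^{-\delta M/(30q)}+o(1)$. Choose $M=\lceil C_1\log\lambda\rceil$, with $C_1$ large enough in terms of the model parameters. Then this probability is at most $\delta/4$ for large $N$, and $T\le C\lambda\log\lambda$.

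On a good path, suppose a head satisfies $\sigma y_h\ge\kappa$ on $[t,T]$. On that interval, the next head $h'$ has

$$\sigma z_{h'}\le-G(\kappa^2-\delta)+K^{1/4}\to-\infty ,$$

so $\sigma Dy_{h'}\ge3\kappa/2$. As $\sigma y_{h'}(t)\ge-1$, we get $\sigma y_{h'}\ge\kappa$ on $[t+t_*,T]$. By induction, the last head satisfies $\sigma y_h(T)\ge\kappa$.

**The variance.** On a good path, the display $d$ thus has $\sigma y_d(T)\ge\kappa^2-\delta$. If its cell is ordinary, the two nodes of the cell satisfy $|y_1(T)+y_2(T)|\le2\delta$. Using $|y|\le1$ on the exceptional event, we obtain

$$\mathrm E[\sigma y_d(T)]\ge\kappa^2-\tfrac32\delta,\qquad\mathrm E|y_1(T)+y_2(T)|\le\tfrac52\delta .$$

Every cell has a display, and $sn_D/N\to\rho_0$. By eqn. 7,

$$\liminf\mathrm E\big[\sigma(\bar n(T)-\theta)\big]\ge\rho_0(\kappa^2-4\delta)=\rho_0\kappa^2/2 .$$

Since $\mathrm E\sigma\to0$, the Cauchy–Schwarz inequality gives $\liminf\operatorname{Var}\bar n(T)\ge\rho_0^2\kappa^4/4$. This proves (b).

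The final equivalence in Theorem 1 follows, because $\Lambda$ is bounded along a subsequence unless it tends to infinity. ∎

### S6. Proof of Theorem 2

The path $\theta+N^{-1}\sum_iy_i$ is admissible and differs from $\bar n$ by $o(1)$, by Lemma 1. Admissible paths form a compact set under locally uniform convergence. Hence every limit is admissible.

For the converse, write $\widehat p(t)=\int_0^te^{v-t}p(v)\,dv$ for the path with drive $p$. It suffices to treat $X=\theta+\widehat p$, where $p=p(\sigma,t)$ depends on finitely many fair signs $\sigma=(\sigma_1,\dots,\sigma_r)$, $r\ge1$, and is a step function of $t$ with finitely many steps and values in $(-\theta,1-\theta)$. Indeed, such laws are dense among admissible laws, and a diagonal argument shows that the set of attainable limit laws is closed.

We take the signs from $r$ coins. Call a bounded drive $p(\sigma,t)$ *available* if a circuit of fixed size, built on these coins, has a node with $y-\nu\widehat p\to0$ for some constant $\nu>0$. The convergence is locally uniform in probability, and it must hold whenever this circuit is part of one embedded by Lemma 3. We show that every step drive is available.

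**Linear combinations.** By eqn. 10, a relay with self-weight one and small fixed weights on two nodes produces a negative multiple of any given nonnegative combination of their signals. A further relay reverses the sign. Available drives therefore form a vector space. Trees of relays also supply any fixed number of copies of a signal, so the bound on the number of readers is no restriction.

By Lemma 4, the sum $1-2\theta$ and the difference $\sigma_k$ of the two limiting drives of a coin are available. Since $\theta\ne1/2$, all constants are available.

**Thresholds.** Suppose $p$ is available and, for each $\sigma$, the path $\widehat p$ has finitely many zeros. Let a node read only this signal. By eqn. 6, its drive converges to $\mathbf 1_{\widehat p<0}-\theta$, uniformly on compact sets that avoid those zeros. Hence $\mathbf 1_{\widehat p<0}$ is available.

**The clock.** Let $a_*$ be the threshold node for $p=-1$. Then $Dy_{a_*}\to1-\theta$, uniformly on compact subsets of $(0,\infty)$. Put $Z=K^{-1/2}\sum_{i\in I_*}y_i$, so that the extra controllers have input $z_*=Z+\xi_{I_*}$. We have

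$$DZ=\sqrt K\Big[\Big(1-\frac sK\Big)\psi(z_*)+\frac sKDy_{a_*}\Big].$$

Define $z_0$ by $\psi(z_0)=-(1-\theta)/(q-1)$, which is possible because $1/(q-1)<\theta$. The bracket then equals $(1-1/q)(\psi(z_*)-\psi(z_0))+o(1)$.

Fix $t,\delta>0$. By eqn. 8 and Lemma 1, with probability tending to one, $|Z|$ and $|\xi_{I_*}|$ are at most $K^{1/8}$ on $[t-K^{-1/4},t]$, and $\xi_{I_*}$ oscillates there by at most $\delta/2$. On this interval, the quantity $|Z(v)+\xi_{I_*}(t)-z_0|$ therefore decreases at speed at least $c_\delta\sqrt K$ whenever it exceeds $\delta$, for some $c_\delta>0$. Since $K^{1/4}\gg K^{1/8}$, it is at most $\delta$ at $v=t$. Thus $z_*(t)\to z_0$ in probability.

The clock's input set differs from $I_*$ by removing $\lfloor\sqrt K\rfloor$ units of $a_*$ and adding as many padding units. By eqn. 9 and claim 1 of Lemma 1, its input is $z_*(t)-y_{a_*}(t)+o(1)$ in probability. Hence the strictly increasing drive

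$$p_*(t)=\psi\big(z_0-(1-\theta)(1-e^{-t})\big)$$

is available.

**Steps.** Fix $\omega\in\{\pm1\}^r$ and $t_1\ge0$. Put $\alpha=\widehat{p_*}(t_1)/(1-e^{-t_1})$, with $\alpha=p_*(0)$ if $t_1=0$. The drive

$$g=\alpha-p_*+\sum_{k=1}^r(1-\omega_k\sigma_k)$$

is available. If $\sigma\ne\omega$, then $g>0$. If $\sigma=\omega$, strict monotonicity of $p_*$ shows that $\widehat g$ is positive on $(0,t_1)$ and negative on $(t_1,\infty)$. Thresholding makes $\mathbf 1_{\{\sigma=\omega,\ t>t_1\}}$ available. These indicators span all step drives.

**Broadcast.** Let $x=X-\theta=\widehat p$, and use the tree of S5. The first node of the root is a node carrying $\nu x$. The root's output is a relay whose weight on that node is $\kappa/\nu$ times its self-weight. By eqn. 10, this output converges to $-\kappa x$. All other cells are ordinary, and the displays have self-weight $\kappa$.

We have $|D(\kappa x)|\le\kappa$, and $Dx$ lies in $[\psi(B'),\psi(-B')]$ for some fixed $B'$. Apply eqn. 10 along each path. The two nodes of every ordinary cell follow $\kappa x$ and $-\kappa x$, and every display follows $x$. By eqns. 6 and 12, the expected errors in the norm $\|\cdot\|$ are at most

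$$o(1)+O\big((\ell+1)/G\big)=o(1)+O(\Lambda)\to0 ,$$

uniformly over the tree.

The contributions of the ordinary cells therefore cancel in eqn. 7, and the fixed number of remaining nodes contribute $O(K/N)$. This leaves

$$\mathrm E\|\bar n-\theta-\rho x\|\to0\qquad\text{for every }T .$$

The signs are asymptotically fair, so $\rho=\rho_0$ proves (a). If $\Delta/K\to\infty$, then $\rho=\beta/(\beta+2q)\to1$, which proves (b). ∎
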